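# Approximately Optimal Risk-Averse Routing on Arbitrary Directed Graphs via Multiscale Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

A traveler who cares about risk needs a routing policy that maximizes a nonlinear utility of her arrival time. For acyclic graphs with $m$ edges and at most $L$ edges per path, Hoy and Nikolova (2015) compute a policy with additive error $\epsilon$ in time $O(mL^2/\epsilon^2)$, by querying the cumulative distribution functions of the independent edge delays.

We reduce $L^2$ to $\sqrt L$ and also remove the assumption of acyclicity. On any directed graph with $n$ vertices, our deterministic algorithm makes $\tilde O(m\sqrt n/\epsilon)$ queries and $\tilde O(m\sqrt n/\epsilon^2)$ real arithmetic operations. On acyclic graphs it makes $\tilde O(m\sqrt L/\epsilon)$ queries and $\tilde O(m\sqrt L/\epsilon+mL^{1/4}/\epsilon^2)$ operations. The utility may be any non-increasing function into $[0,1]$ that vanishes after a given horizon. The delays may be integral or have bounded densities, and need no positive lower bound. The hidden factors are polylogarithmic in the graph size, $1/\epsilon$ and the numerical range. For deterministic algorithms, with parallel edges allowed, we prove that both query bounds are optimal up to such factors.

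## Introduction

When travel times are uncertain, the best next road depends on how much time has already been spent. Expected utility captures this dependence, but the optimal policy can be too large to write down. Hoy and Nikolova (2015) therefore asked how efficiently it can be approximated. They gave an additive approximation scheme for arbitrary monotone utilities on directed acyclic graphs (DAGs).

Their analysis charges one rounding error to each edge of a trip. This leads to a quadratic dependence on the length $L$ of the longest path. It is also an obstacle on graphs with cycles, where an optimal trip may revisit vertices. For such graphs they point to extra assumptions, such as a common lower bound on delays.

Our main result (Theorem 7) is a scheme whose errors accumulate only as the square root of the number of vertices, up to logarithms, even when vertices are revisited. Theorem 9 shows that the square root is necessary.

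| | Graphs | Queries | Time |
|---|---|---|---|
| Hoy and Nikolova | DAGs | $O(mL^2/\epsilon^2)$ | $O(mL^2/\epsilon^2)$ |
| Theorem 7 | DAGs | $\tilde O(m\sqrt L/\epsilon)$ | $\tilde O(m\sqrt L/\epsilon+mL^{1/4}/\epsilon^2)$ |
| Theorem 7 | all | $\tilde O(m\sqrt n/\epsilon)$ | $\tilde O(m\sqrt n/\epsilon^2)$ |
| Theorem 9 (deterministic algorithms) | DAGs with parallel edges, $n=L+1$ | $\Omega(m\sqrt L/\epsilon)$ | $\Omega(m\sqrt L/\epsilon)$ |

Here utilities lie in $[0,1]$ and vanish from time $T$ on, and time counts real arithmetic operations. All comparisons are up to factors polylogarithmic in $m$, $1/\epsilon$ and $T/\rho$, where $\rho$ is a chosen time resolution. For arbitrary non-negative delays, our policy competes with an optimal traveler who leaves $\rho$ later. For integral or uniformly continuous delays, a suitable $\rho$ removes this qualification (Corollary 8). On DAGs with $L\ge\epsilon^{-4}$, the running time also matches the lower bound.

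The algorithm refines time from coarse to fine, and recomputes a value only where the previous estimate is steep. The main insight is in the analysis: along a trip, the traveler's expected utility has expected total variation $\tilde O(\sqrt n)$, on every directed graph. We design the discretization so that its errors can be charged to this variation.

### Related Work

With a 0-1 utility, our problem is stochastic on-time arrival (Fan and Nie 2006). Algorithms on a uniform time grid have been accelerated by zero-delay convolution (Dean 2010; Samaranayake, Blandin, and Bayen 2012), which we use as a subroutine. Flajolet, Blandin, and Jaillet (2018) treat general risk functions on graphs with cycles. They assume a positive minimum delay, and their running times are pseudo-polynomial.

We take from Hoy and Nikolova (2015) the representation of values by utility levels. Halman et al. (2014) give relative-error schemes for finite-horizon monotone dynamic programs using geometrically spaced levels. Lemma 1 applies that idea to both tails of a distribution.

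The closest recent algorithm is that of Ashvinkumar (2026), a near-linear bicriteria scheme for restricted shortest paths with deterministic weights. It uses random clocks, one run of Dijkstra's algorithm per clock state, and an exponential potential. We use relatives of all three. Our lower bound rules out a deterministic near-linear scheme for our query model.

Square-root accumulation of errors in the number of *steps* is familiar from learning (Azar, Munos, and Kappen 2013; see also Zhuo and Nagarajan 2026). The acyclic part of Lemma 4 is that standard variance argument. To obtain a bound in the number of *vertices*, we track the distance between two independent trips, adapting the "spread" potential of Paterson et al. (2009). Coarse-to-fine scaling (Gabow 1985) and smoothing by a supremum of translates (Lasry and Lions 1986) are classical.

## Problem statement and preliminaries

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges, possibly parallel. An agent travels from $s$ to $d\ne s$. We assume that every vertex lies on a walk from $s$ to $d$, and that no edge leaves $d$.

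Each traversal of an edge $e$ takes a fresh independent delay $X_e\ge0$ with cumulative distribution function (c.d.f.) $F_e$. The agent learns the delay after the traversal. Reaching $d$ at time $t$ has utility $u(t)$, where $u:[0,\infty)\to[0,1]$ is non-increasing and $u(t)=0$ for $t\ge T$. Never arriving has utility zero.

A *query* evaluates $u$ or some $F_e$ at one point. Queries and real arithmetic, including floors and elementary functions, have unit cost. The output is a *policy* $P(v,t)$, which names an edge leaving $v$ and can be evaluated without further queries.

### Notation

Let $U^P_v(t)$ be the expected utility of following $P$ from $v$ at time $t$. Let $U_v(t)$ be the supremum over all strategies, including randomized and history-dependent ones. We call $P$ *$\epsilon$-optimal* if $U^P_s(0)\ge U_s(0)-\epsilon$. The functions $U_v$ are non-increasing and satisfy

$$U_d=u,\qquad U_v(t)=\max_{e=(v,w)}\mathbb E\,U_w(t+X_e).\tag{1}$$

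They are the increasing limit of value iteration started from zero at all $v\neq d$, because the $k$th iterate is the optimum over trips of at most $k$ edges.

We write $x^+=\max(x,0)$ and $x^-=(-x)^+$. For a bounded random variable $Z$ and any constant $c$, splitting the integral at $c$ gives

$$\int\min\{\Pr(Z\ge a),\Pr(Z<a)\}\,da\le\mathbb E|Z-c|.\tag{2}$$

## Examples

Two examples show the difficulties. The first phenomenon is well known (see Flajolet, Blandin, and Jaillet 2018).

**Example 1.** *A nearly optimal policy may have to revisit a vertex.*

Let $u(t)=1$ for $t\le2$ and $u(t)=0$ otherwise. Edge $(s,d)$ takes time 0 or 10, and edge $(s,v)$ takes time 0 or 1, each with equal probabilities. Edge $(v,d)$ takes time 2, and edge $(v,s)$ takes time 0. Trying $v$ and returning if delayed succeeds with probability $3/4$. Without revisits, the best probability is $1/2$.

**Example 2.** *Changing each mean delay by order $\epsilon/\sqrt L$ can change the optimal utility by order $\epsilon$.*

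Take a chain of $L$ stages, each consisting of $k\ge2$ parallel edges whose delays are uniform on $[0,1]$. Let $u(t)$ be $\frac12-\frac{t-L/2}{4\sqrt L}$, truncated to $[0,1]$. All policies have the same utility $u_0$.

Now *improve* one edge in each of $L'$ stages, replacing its delay $Y$ by some $\psi_e(Y)\in[0,Y]$ whose mean is smaller by $\nu\le1/(16\sqrt L)$. A path through all improved edges has utility at least

$$u_0+\frac34\cdot\frac{L'\nu}{4\sqrt L}.\tag{3}$$

To see this, make the improvements one at a time. The total delay of the other stages has variance at most $L/4$, so it is within $\sqrt L$ of its mean with probability at least $3/4$. On that event, the arrival time is within $\sqrt L+\frac12+L\nu\le2\sqrt L$ of $L/2$, whatever the current delay is. The utility is linear on this range, which gives (3).

## Discretization

Fix an accuracy $\epsilon\in(0,1)$ and a resolution $\rho\in(0,T]$. Rescale time so that $\rho=2$, and increase $T$ to a power of two, $T=2^R$. Cap all delays at $T$, which changes no utility.

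Put $\gamma=\epsilon/(6R)$ and replace $u(t)$ by $\gamma\lfloor u(\lceil t\rceil)/\gamma\rfloor$. Binary search finds this step function with $O(R/\gamma)$ queries. Until Theorem 7, the symbols $u$, $U$ and $U^P$ refer to the rounded utility.

Let $\kappa$ be the least power of two with $\mathrm e^{-\kappa/4}\le\gamma$, so $\kappa\ge8$. The algorithm has a *general mode*, with $\ell=n$, and an *acyclic mode* for DAGs, with $\ell=L$. For a sufficiently large absolute constant $C$, let $\alpha$ and then $\zeta$ be the largest powers of two in $(0,1]$ such that

$$C\alpha\sqrt\ell\,\log_2H\le\gamma,\qquad C\zeta H\le\gamma,\qquad\text{where }H=n\kappa T/\alpha.\tag{4}$$

Thus $1/\alpha=\tilde O(\sqrt\ell/\epsilon)$ and $\log(1/\zeta)=\tilde O(1)$. In general mode put $\beta=\alpha$. In acyclic mode let $\beta$ be the largest power of two not exceeding $1/(4\sqrt L)$. In both modes $\alpha\le\beta\le1/4$.

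### Discretizing the delays

Each c.d.f. is queried only in the following preprocessing step.

**Lemma 1.** *For an edge with delay $X$, we can find with $\tilde O(1/\alpha)$ queries and time the law of a variable $\hat X\ge X$ that is a function of $X$ and takes $\tilde O(1/\alpha)$ values. For every non-increasing $\kappa$-Lipschitz $f:[0,\infty)\to[0,1]$ and every constant $c$, it satisfies*

$$\mathbb Ef(X)-\mathbb Ef(\hat X)\le\alpha\,\mathbb E|f(X)-c|+2\zeta.$$

*Proof.* Take as levels $0$ and all numbers in $[0,1]$ of the form $\zeta(1+\alpha)^i$ or $1-\zeta(1+\alpha)^i$, for integers $i\ge0$. Every $p\in[0,1]$ has a level $p'\le p$ with $p-p'\le\alpha\min(p,1-p)+\zeta$.

Let $F$ be the c.d.f. of $X$, and put $\xi=\zeta/\kappa$. For each level, find by binary search the least non-negative multiple of $\xi$ at which $F$ reaches that level. Let $\hat X$ round $X$ up to the set consisting of these points and $T$. For all $x\ge0$,

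$$\Pr(\hat X\le x+\xi)\ge F(x)-\alpha\min\{F(x),1-F(x)\}-\zeta.$$

A set $\{f\ge a\}$ is empty, the whole half-line, or an interval $[0,x]$. In the last case, $\hat X\le x+\xi$ implies $f(\hat X)+\zeta\ge a$. So in every case, with $p=\Pr(f(X)\ge a)$,

$$\Pr(f(\hat X)+\zeta\ge a)\ge p-\alpha\min(p,1-p)-\zeta.$$

Integrate over $a\in[0,1]$ and apply (2). □

### Discretizing the clock

Fix a *scale* $B\ge1$ that is a power of two. Put $\lambda=\kappa/B$ and $h=\beta/\lambda$. The non-negative multiples of $h$ are the *grid times*.

For a mesh $g$, let $[x]_g$ round $x$ randomly to one of the two neighboring multiples of $g$, with probabilities determined by

$$\mathbb E\,\mathrm e^{-\lambda[x]_g}=\mathrm e^{-\lambda x}.$$

Multiples of $g$ are left unchanged. The algorithm only computes expectations over these roundings, so it remains deterministic.

For each edge, divide the delays into *blocks* $[jB,(j+1)B)$, $j\ge0$. Let $\mu_j$ be the probability that $\hat X$ lies in block $j$, and put

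$$\theta_j=\zeta+\min\Big\{\sum_{i\le j-3}\mu_i,\ \sum_{i\ge j+3}\mu_i\Big\}.$$

A block that is light compared with the tails around it gets a coarser mesh. Precisely, $g_j$ is the largest $g\in\{h,2h,4h,\dots\}$ satisfying

$$\lambda g\le1/4\qquad\text{and}\qquad(\lambda g)^2\mu_j\le\alpha\theta_j.\tag{5}$$

If there is no such $g$, or if $j\le2$, we set $g_j=h$. Every mesh divides $B$.

On leaving at grid time $\tau$, the *rounded arrival time* is

$$\tau'=[\tau]_{g_j}+[\hat X]_{g_j},$$

where $j$ is the block of $\hat X$ and the two roundings are independent. The rounding noise $N=\tau'-\tau-\hat X$ satisfies

$$\mathbb E[\mathrm e^{-\lambda N}\mid X]=1,\qquad|\lambda N|\le2\lambda g_j\le1/2.\tag{6}$$

In particular $|N|\le B/16$. We always have $\tau'\ge\tau$, since $[\tau]_{g_j}=\tau$ for $j\le2$ and $\hat X\ge3B$ otherwise.

Call $f:[0,\infty)\to[0,1]$ *regular* if it is non-increasing, $\lambda$-Lipschitz, and convex as a function of $z=\mathrm e^{\lambda t}$. Regularity is preserved by suprema, by averages, and by the shifts $f(\cdot+x)$ with $x\ge0$. Put $\sigma=0$ in general mode and $\sigma=5\lambda h^2$ in acyclic mode.

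The next lemma bounds the loss on an edge by a small fraction of the variation on that edge.

**Lemma 2.** *Let $f$ be regular and let $\tau$ be a grid time. Put $y=\mathbb Ef(\tau+\sigma+X)$, $Z=f(\tau')$ and $D=\mathbb E|Z-y|$. Then*

$$\mathbb EZ\ge y-23\alpha D-7\zeta.$$

*Proof.* Condition on $\hat X$, and write $x=\tau+\hat X$ and $g=g_j$. By (6), the weights $\mathrm e^{-\lambda N}$ define a probability measure. Under it, $\mathrm e^{\lambda\tau'}$ has mean $\mathrm e^{\lambda x}$. Jensen's inequality gives, for every regular $\varphi$,

$$\varphi(x)\le\mathbb E[\mathrm e^{-\lambda N}\varphi(\tau')\mid\hat X].\tag{7}$$

Also by (6), $\mathbb E[\mathrm e^{\lambda N}\mid\hat X]\le2\cosh(2\lambda g)-1\le\mathrm e^{5(\lambda g)^2}$. Jensen's inequality and monotonicity give

$$\mathbb E[Z\mid\hat X]\ge f(x+5\lambda g^2).\tag{8}$$

Let $Y=f(\tau+\sigma+X)$ and $\hat Y=f(\tau+\sigma+\hat X)$. We bound three losses.

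*Replacing $X$ by $\hat X$.* The function $(f-y)^+$ is regular. Applying Lemma 1 to its shift with $c=0$, and then monotonicity and (7), we get

$$(1-\alpha)\,\mathbb E(Y-y)^+\le\mathbb E(\hat Y-y)^++2\zeta\le2D+2\zeta.$$

Since $\mathbb EY=y$, it follows that $\mathbb E|Y-y|\le6(D+\zeta)$. Lemma 1 with $c=y$ now gives $y-\mathbb E\hat Y\le6\alpha(D+\zeta)+2\zeta$.

*Blocks with $g_j=h$.* In acyclic mode, (8) gives $\mathbb E[Z\mid\hat X]\ge\hat Y$. In general mode $|\lambda N|\le2\alpha$, so (6) and (7) give

$$\hat Y-\mathbb E[Z\mid\hat X]\le\mathbb E[(\mathrm e^{-\lambda N}-1)(Z-y)\mid\hat X]\le3\alpha\,\mathbb E[\,|Z-y|\mid\hat X].$$

These blocks contribute at most $3\alpha D$ to $\mathbb E\hat Y-\mathbb EZ$.

*Blocks with $g_j>h$.* Here $j\ge3$ and (5) holds. Let $I_j$ be the open interval between $f(\tau+(j+1)B)$ and $f(\tau+(j-1)B)$. Comparing two adjacent chords of $f$ in the variable $z$ shows that

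$$f(x)-f(x+5\lambda g^2)\le\frac{\mathrm e^{5(\lambda g)^2}-1}{1-\mathrm e^{-\kappa}}\big(f(x-B)-f(x)\big)\le7(\lambda g)^2|I_j|.$$

By (8) and (5), block $j$ contributes at most $7\alpha\theta_j|I_j|$.

Fix $a\in I_j$. Since $|N|\le B$, delays in blocks up to $j-3$ give $Z>a$, and delays in blocks from $j+3$ on give $Z<a$. Hence $\theta_j\le\zeta+\min\{\Pr(Z\ge a),\Pr(Z<a)\}$. Each $a$ lies in at most two of the intervals $I_j$. By (2), these blocks contribute at most $14\alpha(D+\zeta)$ in total.

Adding the three losses and using $\alpha\le1/4$ proves the lemma. □

## Algorithm

### Policy Generation

For each vertex we maintain a *table* $A_v$. This is a non-increasing step function into $[0,1]$ whose values are multiples of $\gamma$ and which vanishes from $T$ on. We always keep $A_d=u$. Initially all other tables are zero.

Round $r=1,\dots,R$ works at scale $B=T/2^r$. A *window* $[iB,(i+1)B)$ is *active* for $v$ if $iB<T$ and either $i\le1$ or

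$$A_v((i-2)B)>A_v((i+1)B).$$

Each vertex has at most $2+3/\gamma$ active windows.

Set $Q_v(\tau)=0$ for grid times $\tau\ge T$. For smaller grid times, solve

$$Q_v(\tau)=\max\Big\{A_v(\tau),\ \ Q_v(\tau+h),\ \ \max_{e=(v,w)}\mathbb E\,Q_w(\tau')-\zeta\Big\},\tag{9}$$

where the edge terms are present only if $\tau$ lies in an active window of $v$. The function $Q_v$ is non-increasing. It is constant on each maximal run of inactive windows, so one number represents that run.

Equation (9) can be solved in decreasing order of $\tau$, even though $\tau'=\tau$ is possible. An edge term has the form $p_eQ_w(\tau)+c_e-\zeta$, where $p_e=\Pr(\tau'=\tau)$ and $c_e$ depends only on later times. Since $c_e\le(1-p_e)Q_w(\tau+h)$, the edge term is smaller than $Q_w(\tau)$.

Dijkstra's algorithm therefore applies. Initialize each active vertex with the first two terms of (9) and its edges into inactive vertices. Repeatedly finalize the largest label, and relax the edges that enter that vertex from active vertices. Labels are finalized in non-increasing order and no relaxation can improve a finalized label, so the result satisfies (9).

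At the end of the round, replace the table of each $v\ne d$ by

$$A^{\rm new}_v(t)=\gamma\big\lfloor Q_v(\tau_t)/\gamma\big\rfloor,\qquad\tau_t=h\lceil(t+B/2)/h\rceil.\tag{10}$$

**Algorithm 1** MULTISCALEPOLICY

1. Discretize every delay by Lemma 1 and initialize the tables.
2. For $r=1,\dots,R$:
   - Find the active windows and solve (9).
   - Whenever an edge $e$ attains the maximum at $(v,\tau)$, store one *record* $(r,\tau,e)$ at $v$.
   - Update the tables by (10).
3. Return the records and their values.

We write $B_r,\lambda_r,Q^r$ for the objects of round $r$, and $A^r$ for the tables after that round. At real time $t$, a record $(r,\tau,e)$ at $v$ has *score*

$$Q^r_v(\tau)-\mathrm e^{\lambda_r(t-\tau)}-r\gamma.$$

The policy $P(v,t)$ takes the edge of a record of largest score, breaking ties in a fixed order. If $v$ has no record, it takes a fixed edge.

### Error Bounds

We first show that the policy nearly attains the values in the tables.

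**Lemma 3.** *For all $v$ and $t\ge0$, we have $U^P_v(t)\ge A^R_v(t)-(R+1)\gamma$.*

*Proof.* Let $\Phi_d=u$. For $v\ne d$, let $\Phi_v(t)$ be the maximum of zero and the scores at $v$. We prove by induction on $r$ that, for all $v$, all $t\ge0$ and all grid times $\tau$ of round $r$,

$$\Phi_v(t)\ge Q^r_v(\tau)-\mathrm e^{\lambda_r(t-\tau)}-r\gamma,\tag{11}$$

$$\Phi_v(t)\ge A^r_v(t)-(r+1)\gamma.\tag{12}$$

Inequality (12) holds for $r=0$. For $r\ge1$, inequality (11) is trivial if $\tau\le t$ or $\tau\ge T$. Otherwise, use downward induction on $\tau$ and consider which term attains the maximum in (9).

- If it is an edge term, the right side of (11) is a score.
- If it is $Q^r_v(\tau+h)$, the right side increases when $\tau$ is replaced by $\tau+h$.
- If it is $A^{r-1}_v(\tau)$, use $A^{r-1}_v(\tau)\le A^{r-1}_v(t)$ and (12) for $r-1$.

Taking $\tau=\tau_t$ in (11) gives (12), because $\mathrm e^{-\kappa/2}\le\gamma$.

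Now suppose that $v\ne d$ and $\Phi_v(t)>0$, and that $P$ uses the record $(r,\tau,e)$ with $e=(v,w)$. By (11), (6) and $X_e\le\hat X_e$,

$$\begin{aligned}\mathbb E\,\Phi_w(t+X_e)&\ge\mathbb E\,Q^r_w(\tau')-\mathbb E\,\mathrm e^{\lambda_r(t+X_e-\tau')}-r\gamma\\&\ge Q^r_v(\tau)+\zeta-\mathrm e^{\lambda_r(t-\tau)}-r\gamma=\Phi_v(t)+\zeta.\end{aligned}$$

Follow $P$ until it reaches $d$ or a state where $\Phi=0$. Since $\Phi\in[0,1]$, this takes at most $1/\zeta$ steps in expectation. By bounded convergence, the expected final value of $\Phi$ is at least its initial value. The utility obtained is at least the final value. Hence $U^P\ge\Phi$, and (12) completes the proof. □

To compare the tables with the optimum, we must sum the losses of Lemma 2 along a trip. The next lemma makes this possible in the presence of cycles.

**Lemma 4.** *Let $f_v:[0,\infty)\to[0,1]$ be non-increasing for each $v\in V$. Let $(v_i,\tau_i)_{i=0}^H$, with $H\ge2$, be a Markov chain with a fixed start and non-decreasing times. Put $M_i=f_{v_i}(\tau_i)$, and suppose that always $f_{v_{i+1}}(\tau_i)\ge M_i$. Define*

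$$\Delta_i=M_{i+1}-M_i,\qquad b_i=\mathbb E[\Delta_i\mid v_i,\tau_i],\qquad K=1+\mathbb E\sum_i|b_i|.$$

*Then $\mathbb E\sum_i|\Delta_i|=O(\sqrt{nK}\log H)$. If every run has at most $L$ nonzero increments, then $\mathbb E\sum_i|\Delta_i|\le\sqrt{2LK}$.*

*Proof.* We have $\mathbb E\sum\Delta_i^2=\mathbb E[M_H^2-M_0^2]-2\,\mathbb E\sum M_ib_i\le2K$. The second claim follows by Cauchy–Schwarz.

For the first claim, note that $\sum|\Delta_i|\le1+2\sum\Delta_i^-$. Decreases of size at most $1/H$ sum to at most 1. For $\delta\in\{\frac12,\frac14,\dots\}$, call a step a *$\delta$-drop* if $\delta<-\Delta_i\le2\delta$. Only $O(\log H)$ values of $\delta$ remain to be considered. It suffices to show that, for each of them, the $\delta$-drops have expected total size $O(\sqrt{nK})$.

A $\delta$-drop *lands in cell* $(w,k)$ if $v_{i+1}=w$ and $M_{i+1}\in[k\delta,(k+1)\delta)$. There are $n/\delta$ cells. At the departure time of such a drop,

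$$f_w(\tau_i)\ge M_i>M_{i+1}+\delta\ge(k+1)\delta,$$

whereas at its arrival time $f_w<(k+1)\delta$. Monotonicity of $f_w$ gives the following fact.

(∗) *Of any two $\delta$-drops landing in the same cell, in the same run or in different runs, each departs strictly before the other arrives.*

In particular, a run has at most one $\delta$-drop landing in a given cell $c$. Let $a_c$ be the probability that it has one.

Run two independent copies of the chain, always advancing an unfinished copy whose current time is smallest. Let $\Gamma$ be the difference of their current values. Define the convex function $\phi$ by $\phi(x)=x^2$ for $|x|\le3\delta$ and $\phi(x)=6\delta|x|-9\delta^2$ otherwise. On $[-1,1]$ we have $0\le\phi\le6\delta$ and $|\phi'|\le6\delta$.

When a step changes $\Gamma$ to $\Gamma'$, write

$$\phi(\Gamma')-\phi(\Gamma)=\phi'(\Gamma)(\Gamma'-\Gamma)+\text{remainder}.$$

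Every remainder is non-negative. The schedule depends only on the past, so a step of either copy still has conditional mean $b_i$. The linear terms therefore have expected sum at least $-12\delta(K-1)$. Consequently, the remainders have expected sum at most $12\delta K$.

With probability $a_c^2$, both copies make a $\delta$-drop into cell $c$. By (∗), the copy that does so first is not advanced again until the other has done so too. After the second drop $|\Gamma'|<\delta$, and before it $|\Gamma|<3\delta$. Its remainder is thus $(\Gamma'-\Gamma)^2>\delta^2$. Different cells give different steps, so

$$\delta^2\sum_ca_c^2\le12\delta K.$$

By Cauchy–Schwarz, the expected total size of the $\delta$-drops is at most

$$2\delta\sum_ca_c\le2\delta\sqrt{\frac n\delta\cdot\frac{12K}\delta}=2\sqrt{12nK}.\qquad\square$$

We can now show that each round halves the error in time and adds only $3\gamma$ to the error in utility.

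**Lemma 5.** *For $0\le r\le R$, all $v$ and all $t\ge0$, we have $A^r_v(t)\ge U_v(t+B_r)-3r\gamma$.*

*Proof.* The claim is immediate for $v=d$, and for $r=0$ since $B_0=T$. Fix $r\ge1$, assume the claim for $r-1$, and put $\eta=3(r-1)\gamma$. We drop the index $r$ from $B,\lambda,Q$.

*A regular comparison problem.* Define

$$\tilde u(t)=\sup_{x\ge0}u(x)\big(1-\mathrm e^{\lambda(t-x)}\big)^+.$$

This function is regular, and $u(t+B/4)-\gamma\le\tilde u(t)\le u(t)$. Let $W_v$ be the optimal values when the utility is $\tilde u$ and every delay is increased by $\sigma$. Value iteration preserves regularity, so each $W_v$ is regular.

The increases add at most $B/8$ to a trip: either $\sigma=0$, or the graph is acyclic and $L\sigma=5L\beta^2B/\kappa\le B/8$. Using the same strategies in the two problems gives

$$U_v(t+3B/8)-\gamma\le W_v(t)\le U_v(t).\tag{13}$$

*Optimal edges without cycles at a fixed time.* Fix $\tau$ and a nonempty set $S\subseteq V\setminus\{d\}$. Among the edges leaving $S$, choose $e=(v,w)$ maximizing $\mathbb EW_w(\tau+\sigma+X_e)$, and call this maximum $y_S$. Induction along value iteration shows that $W_{v'}(t)\le y_S$ for all $v'\in S$ and $t\ge\tau$. Indeed, edges inside $S$ are covered by the induction hypothesis, and edges leaving $S$ by monotonicity.

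Thus $e$ attains the maximum in the Bellman equation for $W_v(\tau)$. Start with $S=V\setminus\{d\}$, assign $e$ to $v$, remove $v$ from $S$, and repeat. This selects an optimal edge at every vertex other than $d$, and the selected edges form no cycle.

*A trip on the rounded clock.* Start at any vertex $v_0$ and grid time $\tau_0$. Repeatedly take the edge selected for the current vertex and time, and move to its rounded arrival time. Halt at $d$ or in an inactive window; the latter includes all times from $T$ on. There are at most $\kappa T/\alpha$ grid times below $T$, and fewer than $n$ moves start at each. The chain therefore halts within $H$ moves. After halting, let it stay in place.

Apply Lemma 4 with $f_v=W_v$. Its hypothesis holds because, for a move along $e$,

$$M_i=\mathbb E\,W_{v_{i+1}}(\tau_i+\sigma+X_e)\le W_{v_{i+1}}(\tau_i).$$

Put $\Theta=\mathbb E\sum b_i^-$. Since $\mathbb E\sum b_i=\mathbb EM_H-M_0\le1$, we have $K\le2+2\Theta$. Lemma 2, Lemma 4 and (4) give

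$$\Theta\le23\alpha\,\mathbb E\sum_i|\Delta_i|+7\zeta H\le\frac{C_0}{C}\,\gamma\,(1+\Theta),$$

where the absolute constant $C_0$ does not depend on $C$. For large $C$ we obtain $\Theta\le\gamma/2$ and $\zeta H\le\gamma/2$. In particular, $\mathbb EM_H\ge M_0-\gamma/2$.

*Comparison with the computed values.* Every halting state $(v,\tau)$ satisfies $Q_v(\tau)\ge W_v(\tau)-\eta$. This is clear if $v=d$ or $\tau\ge T$. In any other inactive window, the induction hypothesis gives

$$Q_v(\tau)\ge A^{r-1}_v(\tau)=A^{r-1}_v(\tau-2B)\ge U_v(\tau)-\eta\ge W_v(\tau)-\eta.$$

At every non-halting state, (9) gives $Q_v(\tau)\ge\mathbb EQ_w(\tau')-\zeta$ for the selected edge. Summing along the chain,

$$Q_{v_0}(\tau_0)\ge\mathbb EM_H-\eta-\zeta H\ge W_{v_0}(\tau_0)-\eta-\gamma.$$

Finally, $\tau_t\le t+5B/8$. By (10) and (13), $A^r_v(t)\ge U_v(t+B)-\eta-3\gamma$. □

### Running time

We use the fast Fourier transform and its online version (Dean 2010). The latter takes a known sequence $a_1,\dots,a_k$ and a sequence $x_1,\dots,x_k$ revealed one term at a time. It outputs each sum $\sum_{1\le i<j}a_ix_{j-i}$ before $x_j$ is revealed, in total time $O(k\log^2k)$.

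**Lemma 6.** *Algorithm 1 runs in time*

$$\tilde O\Big(\frac m\alpha+\frac m\gamma\Big(\frac1\beta+\frac1{\sqrt{\alpha\gamma}}\Big)\Big).$$

*Within the same bound, its output can be arranged so that $P(v,t)$ is evaluated in time $\tilde O(1)$.*

*Proof.* There are $R=\tilde O(1)$ rounds, so consider one. For each edge, we compute the nonempty blocks, their prefix sums, their meshes and their rounded delay laws in time $\tilde O(1/\alpha)$.

Put $q_j=\min(1,\mu_j/\theta_j)$. We claim that $\sum_jq_j=O(\log(1/\zeta))$. With $S_j=\zeta+\sum_{i\le j}\mu_i$,

$$\min(1,\mu_j/S_{j-3})\le\log_2(1+\mu_j/S_{j-3})\le\log_2(S_j/S_{j-3}).$$

The right side sums to at most $3\log_2(1+1/\zeta)$. The same argument applies to the upper tails, and $q_j$ is at most the sum of the two terms. This proves the claim.

Process the windows that are active for some vertex from last to first. In each window, list the edges that leave active vertices. Fix such an edge $(v,w)$ and window $[iB,(i+1)B)$. The window contains $\kappa/\beta$ grid times, so the edge adds $\tilde O(1/\beta)$ to the cost of the Dijkstra runs. It remains to compute the terms $c_e$.

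Blocks $j\le2$ contribute a convolution of a fixed sequence of length $O(\kappa/\beta)$ with the later values of $Q_w$. Online convolution supplies each result when it is needed, in total time $\tilde O(1/\beta)$.

For $j\ge3$, the rounded arrival time lies in $[(i+j)B,(i+j+2)B]$, where $Q_w$ is already known. The indices $j$ for which this interval lies within a given run of inactive windows of $w$ are consecutive. As $Q_w$ is constant on the run, prefix sums handle them together. All such runs cost $\tilde O(1/\gamma)$.

There remain $O(1/\gamma)$ blocks, whose intervals meet an active window of $w$. For each, one convolution of length $O(B/g_j)$ computes

$$\mathbb E\big[Q_w(x+[\hat X]_{g_j})\,\mathbf 1\{\hat X\text{ is in block }j\}\big]$$

at all multiples $x$ of $g_j$ in $[iB,(i+1)B]$. Add up the arrays that have the same mesh $g$, and then average over $[\tau]_g$ for each grid time $\tau$ of the window. There are $\tilde O(1)$ different meshes, so the averaging costs $\tilde O(1/\beta)$.

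Only $\tilde O(1)$ blocks have $q_j=1$, and each of their convolutions costs $\tilde O(1/\beta)$. For the other blocks, maximality in (5) gives $B/g_j=\tilde O(1+\sqrt{q_j/\alpha})$. By Cauchy–Schwarz, they cost $\tilde O(1/\gamma+1/\sqrt{\alpha\gamma})$ in total.

Since $\alpha\le\gamma$ and each vertex has $O(1/\gamma)$ active windows, the stated bound follows. It also covers the table updates and the $\tilde O(1/(\beta\gamma))$ records per vertex.

The scores of round $r$ are linear functions of $\mathrm e^{\lambda_rt}$. Store their upper envelope for each vertex and round. Evaluating $P(v,t)$ then takes $R$ binary searches. □

**Theorem 7.** *Let the delays be independent and non-negative, and let $u:[0,\infty)\to[0,1]$ be non-increasing and zero from $T$ on. Given $\epsilon\in(0,1)$ and $\rho\in(0,T]$, a deterministic algorithm computes a deterministic policy $P$ with*

$$U^P_v(t)\ge U_v(t+\rho)-\epsilon\qquad\text{for all }v\in V,\ t\ge0.$$

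*Up to factors polylogarithmic in $m$, $1/\epsilon$ and $T/\rho$, its cost is as follows.*

1. *On any directed graph, it uses $\tilde O(m\sqrt n/\epsilon)$ queries and $\tilde O(m\sqrt n/\epsilon^2)$ time.*
2. *On a DAG whose longest path has $L$ edges, it uses $\tilde O(m\sqrt L/\epsilon)$ queries and $\tilde O(m\sqrt L/\epsilon+mL^{1/4}/\epsilon^2)$ time.*

*Proof.* For the rounded utility, Lemmas 3 and 5 give $U^P_v(t)\ge U_v(t+1)-(4R+1)\gamma$. In terms of the original $u$, the rounded utility at $t$ lies between $u(t+1)-\gamma$ and $u(t)$. For the original utility we therefore have

$$U^P_v(t)\ge U_v(t+2)-(4R+2)\gamma\ge U_v(t+\rho)-\epsilon.$$

Rounding the utility and applying Lemma 1 take $\tilde O(m/\alpha)=\tilde O(m\sqrt\ell/\epsilon)$ queries. For the running time, apply Lemma 6 with $1/\sqrt{\alpha\gamma}=\tilde O(\ell^{1/4}/\epsilon)$. In general mode $1/\beta=\tilde O(\sqrt n/\epsilon)$, and in acyclic mode $1/\beta=O(\sqrt L)$. □

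**Corollary 8.** *An $\epsilon$-optimal policy can be computed within the bounds of Theorem 7 in each of these cases.*

1. *All delays are integers, and $\rho=1/2$.*
2. *Every edge $e$ leaving $s$ satisfies $F_e(x+\rho)-F_e(x)\le\epsilon/2$ for all real $x$.*

*Proof.* In the first case, replace $u(t)$ by $u(\lfloor t\rfloor)$ and $T$ by $\lceil T\rceil$. Trips that start at time 0 are unaffected, and now $U_s(1/2)=U_s(0)$.

In the second case, integrating over level sets gives $\mathbb Ef(X_e)-\mathbb Ef(X_e+\rho)\le\epsilon/2$ for every non-increasing $f$ with values in $[0,1]$. By (1), $U_s(\rho)\ge U_s(0)-\epsilon/2$. Apply Theorem 7 with accuracy $\epsilon/2$. □

The second case covers the uniformly continuous distributions of Hoy and Nikolova, with $\rho$ taken from the modulus of continuity. For densities bounded by $\Lambda$, one may take $\rho=\min\{T,\epsilon/(2\Lambda)\}$.

## Lower Bound

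An algorithm that makes few queries cannot locate the improved edges of Example 2.

**Theorem 9.** *Let $L\ge1$, $k\ge2$ and $0<\epsilon\le1/800$. Fix the graph and utility of Example 2, so that $m=kL$ and $n=L+1$. Suppose a deterministic algorithm returns an $\epsilon$-optimal policy whenever all delays lie in $[0,1]$ and have densities at most 2. Then, on some such instance, it makes at least $m\sqrt L/(6400\epsilon)$ queries.*

*Proof.* Let $q=\lfloor\sqrt L/(400\epsilon)\rfloor$, so that $q\ge\sqrt L/(800\epsilon)\ge\sqrt L$. Run the algorithm with all delays uniform, and suppose that it makes fewer than $mq/8$ queries.

Call an edge *light* if it receives fewer than $q$ queries. Fewer than $m/8$ edges are not light. A stage without two light edges contains at least $k/2$ such edges. Hence $L'\ge3L/4$ stages have two light edges, and we designate two in each.

For a designated edge, split $[0,1]$ into $2q$ equal intervals and choose $q$ of them with no query in their interior. To improve the edge, compress each chosen interval linearly onto its left half. This preserves all query answers, keeps the density at most 2, and lowers the mean by $\nu=1/(16q)$.

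In each of the $L'$ stages, improve one of the two designated edges, chosen by an independent fair coin. The algorithm returns the same policy on every resulting instance. The policy's choice in a stage is independent of that stage's coin, so it takes the improved edge with probability at most $1/2$.

Generate the delay of stage $i$ from a uniform variable $Y_i$, as either $Y_i$ or $\psi_e(Y_i)$. Averaged over the coins, the policy saves at most $L'\nu/2$ in expected time compared with $\sum_iY_i$. Since $u$ is $1/(4\sqrt L)$-Lipschitz, on some instance its utility is at most $u_0+\frac12\cdot\frac{L'\nu}{4\sqrt L}$. By (3), it falls short of the optimum there by at least

$$\frac14\cdot\frac{L'\nu}{4\sqrt L}\ge\frac{3\sqrt L}{1024\,q}>\epsilon.$$

This contradiction shows that the algorithm makes at least $mq/8$ queries. □

On these instances Corollary 8 applies with $T/\rho=O(L/\epsilon)$, so the upper and lower query bounds differ by a factor polylogarithmic in $m/\epsilon$. Subdividing each edge, with zero delay on the second half, gives the bound $\Omega(m\sqrt L/\epsilon)$ for simple DAGs. For $k=2$ it also gives $\Omega(m\sqrt n/\epsilon)$ for sparse simple graphs.

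## Conclusion

For bounded monotone utilities with a finite horizon, we have determined the deterministic query complexity of approximately optimal routing up to polylogarithmic factors. Cycles and arbitrarily short delays do not increase it beyond such factors. The running time matches the lower bound for fixed $\epsilon$, and in all parameters on DAGs with $L\ge\epsilon^{-4}$.

On general graphs, a factor of $1/\epsilon$ remains between our running time and the lower bound. We have not analyzed finite-precision arithmetic, and Theorem 9 does not address randomized algorithms.
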